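# A Dichotomy in the Data Complexity of Certain Query Answering for Self-Join-Free Conjunctive Queries with Weakly Guarded Negation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a database violates its primary keys, each way of keeping one tuple per key value is called a repair. For a fixed Boolean query $q$, the problem $\mathsf{CERTAINTY}(q)$ asks whether $q$ holds in all repairs of a given database. Koutris and Wijsen proved that this problem is in P or coNP-complete for every self-join-free conjunctive query. They later admitted negated atoms and characterized the first-order cases, assuming that negation is weakly guarded: variables that occur together in a negated atom also occur together in a positive atom.

We determine the boundary of polynomial time for this larger class. For every self-join-free Boolean conjunctive query $q$ with weakly guarded negation, $\mathsf{CERTAINTY}(q)$ is in P or coNP-complete, and the dichotomy is effective. All tractable cases are solved by combining the negation-free algorithm with bipartite matching and 2-satisfiability.

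## 1 Introduction

A database that violates its primary keys splits into *blocks*, each consisting of the tuples of one relation that share a key value. A *repair* keeps one tuple from each block. Every Boolean query $q$ then defines a decision problem.

> **Problem:** $\mathsf{CERTAINTY}(q)$
> **Input:** a database $\mathbf{db}$, possibly violating its primary keys
> **Question:** Is $q$ true in all repairs of $\mathbf{db}$?

Koutris and Wijsen [11] classified this problem for self-join-free conjunctive queries. Such queries can only assert that tuples are present. To ask whether some order lacks an invoice, one needs negated atoms. More generally, a query with positive atoms $P_1,\dots,P_m$ and negated atoms $N_1,\dots,N_k$ is certain exactly when no repair satisfies the rule
$$\forall\vec x\,(P_1\wedge\dots\wedge P_m\rightarrow N_1\vee\dots\vee N_k).$$

Without negation, all queries on the tractable side of the classification can be answered in logarithmic space [13]. Negation brings in different algorithmic problems. Consider the following queries, where primary keys are underlined:
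$$\begin{aligned}
q_1&=\{R(\underline x,y),\ \neg S(\underline y,x)\},\\
q_2&=\{T(\underline{x,y,u}),\ \neg N(\underline x,u),\ \neg M(\underline y,x)\},\\
q_3&=\{T(\underline{x,y},u),\ \neg N(\underline x,u),\ \neg M(\underline y,x)\}.
\end{aligned}$$
A repair falsifies $q_1$ when every $x$ picks a $y$ that picks it back, so $q_1$ expresses bipartite matching [12]. The query $q_2$ expresses 2-satisfiability: $T$ lists the two literals $(x,u)$ of each clause $y$, the relation $M$ excuses one of them, and $N$ must make the other true. The query $q_3$ has the same attack graph as $q_2$, yet it expresses 3-colorability. Hence the attack graph alone no longer determines the complexity.

In these examples negation is *weakly guarded*: any two variables of a negated atom occur together in some positive atom. For self-join-free queries with this property, it is known when $\mathsf{CERTAINTY}(q)$ is in FO [12]. To our knowledge, the boundary of P has remained open. We prove the following.

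- We give two syntactic rules that replace variables of a query by constants. If the rules remove all variables of a self-join-free query $q$, then $\mathsf{CERTAINTY}(q)$ is in P. One rule is implemented by bipartite matching and the other by 2-satisfiability. This part does not need weak guardedness.
- If negation is weakly guarded and the rules get stuck, then $\mathsf{CERTAINTY}(q)$ is coNP-complete.

There is no restriction on arities, on the size of keys, or on the number of negated atoms. Together with [12], this extends the trichotomy of [11] to all self-join-free conjunctive queries with weakly guarded negation.

**Organization.** Sections 2 and 3 review earlier work and fix notation. Section 4 defines the two rules and states the main result, Theorem 2. Section 5 proves the lower bound, and Section 6 the upper bound. Several structural lemmas are proved in the appendix.

## 2 Related Work

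Consistent query answering originates with Arenas, Bertossi, and Chomicki [1]. Fuxman and Miller [6] began the classification for primary keys and self-join-free conjunctive queries, which was completed in [11] and refined in [13]. Later work treats unary foreign keys [9], restricted self-joins [10, 14], a uniform fixpoint algorithm [5], and combined complexity [8]. Bipartite matching is also used for some queries with self-joins [14].

The closest work is [12], from which we take weakly guarded negation and the extension of attacks to negated atoms. Our Lemmas 4 and 6 adapt arguments about attacks and frugal repairs from [11, 12]. The encoding in Section 5.1 follows the style of the reductions in [11]. The only result on certain answers that our proofs use as a black box is Theorem 1 below.

Three ideas have counterparts in other areas. Feder [4] showed that the ability to copy a Boolean value separates matching-like constraint problems from unrestricted ones, and our forks provide this ability. The constraints in Section 6.3 resemble the 0/1/all constraints of [3]. The exclusion property in Lemma 12 is the extremality condition used in work on the Lovász local lemma [7].

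## 3 Preliminaries

**Atoms, blocks, and repairs.** Every relation name has a fixed arity and one primary key. Atoms may contain constants and repeated variables. For an atom $F$, let $\mathsf{vars}(F)$ be its set of variables and $\mathsf{key}(F)$ the set of variables at its key positions. We call $F$ *keyed* if $\mathsf{key}(F)\neq\emptyset$.

A fact is an atom without variables, and a database is a finite set of facts. Two facts are *key-equal* if they have the same relation name and key value. A *block* is a maximal set of key-equal facts of the database. A database is *consistent* if its blocks are singletons. A *repair* contains exactly one fact of each block.

**Queries.** A *query* is a finite set $q$ of atoms with pairwise distinct relation names, divided into positive atoms $q^+$ and negated atoms $q^-$. Every variable must occur in a positive atom. Thus all queries below are Boolean and self-join-free.

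An *embedding* of $q$ in $\mathbf r$ is a valuation $\theta$ of $\mathsf{vars}(q)$ with $\theta(F)\in\mathbf r$ for all $F\in q^+$ and $\theta(F)\notin\mathbf r$ for all $F\in q^-$. If there is none, $\mathbf r$ *falsifies* $q$. The query is *certain* in $\mathbf{db}$ if no repair falsifies it. A falsifying repair can be verified in polynomial time, so $\mathsf{CERTAINTY}(q)$ is in coNP.

For a valuation $\tau$ of a set $Y\subseteq\mathsf{vars}(q)$, the query $\tau(q)$ results from substituting according to $\tau$. We write $q_Y$ for the result of replacing the variables of $Y$ by distinct fresh constants. In algorithms, valuations range over the constants of the input, so there are polynomially many.

**The variable graph.** The graph $\mathcal G$ has vertex set $\mathsf{vars}(q)$, and two variables are adjacent if they occur together in an atom, positive or negated. The query is *weakly guarded* if any two adjacent variables occur together in a positive atom.

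Two sets *meet* if they intersect, and otherwise they *miss* each other. A set meets an atom $F$ if it meets $\mathsf{vars}(F)$. Two sets of variables *touch* if they meet or are joined by an edge. We write $\partial D$ for the set of variables outside $D$ that have a neighbor in $D$.

**Closures and regions.** For $p\subseteq q^+$, let $\mathcal K(p)=\{\mathsf{key}(F)\to\mathsf{vars}(F)\mid F\in p\}$. The following principle is immediate by induction on derivations.

> **(A)** If two valuations map $p$ into the same consistent database and agree on $U$, then they agree on the closure of $U$ under $\mathcal K(p)$.

We write $\mathsf{cl}(U)$ for the closure of $U$ under $\mathcal K(q^+)$, and $\mathsf{cl}(F)$ for $\mathsf{cl}(\mathsf{vars}(F))$. Note that $\mathsf{cl}(F)=\mathsf{cl}(\mathsf{key}(F))$ if $F$ is positive. A set $W$ is *closed* if $\mathsf{cl}(W)=W$. A *region* is a connected component of $\mathcal G-W$ for some closed set $W$.

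## 4 Attack Graphs, Hubs, and Pairs

For an atom $F$, let $F^+$ be the closure of $\mathsf{key}(F)$ under $\mathcal K(q^+\setminus\{F\})$. Since $\mathsf{vars}(F)$ is a clique, at most one component of $\mathcal G-F^+$ meets $F$. Let $A(F)$ be this component, or $\emptyset$ if there is none. We say that $F$ *attacks* the variables of $A(F)$. If $F$ is negated, then $F^+$ is closed, so $A(F)$ is a region or empty.

The *attack graph* has the keyed atoms as vertices, and an edge $F\rightsquigarrow G$ whenever $A(F)$ meets $\mathsf{key}(G)$. We write $F\rightleftarrows G$ if both $F\rightsquigarrow G$ and $G\rightsquigarrow F$. For negation-free queries, this is the attack graph of [11] without the unkeyed atoms, which lie on no cycle.

**Theorem 1 (Koutris and Wijsen [11]).** *Let $q$ be a query without negated atoms. If $\mathsf{key}(G)\subseteq\mathsf{cl}(\mathsf{key}(F))$ for every edge $F\rightsquigarrow G$ on a cycle of the attack graph, then $\mathsf{CERTAINTY}(q)$ is in P.*

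We now define the two configurations that allow a query to be simplified.

**Definition 1 (hub).** Let $Y$ be a nonempty set of variables, and let $S$ be the set of keyed atoms that attack a variable of $Y$. We call $Y$ a *hub* if

- **(H1)** $\mathsf{key}(F)\subseteq Y\subseteq\mathsf{cl}(F)$ for every $F\in S$; and
- **(H2)** no component of $\mathcal G-\mathsf{cl}(Y)$ meets two negated atoms of $S$.

In particular, $Y$ is a hub if $S=\emptyset$.

**Definition 2 (pair).** Let $N,M$ be distinct keyed negated atoms. Call $N$ *tight* for $M$ if $\mathsf{key}(M)\subseteq\mathsf{cl}(N)$, and in that case put
$$I(N,M)=\mathsf{key}(N)\cup\mathsf{key}(M).$$
Otherwise let $D$ be the component of $\mathcal G-\mathsf{cl}(N)$ that meets $\mathsf{key}(M)$, and put
$$I(N,M)=\mathsf{key}(N)\cup\partial D.$$
We call $\{N,M\}$ a *pair* if no other keyed atom attacks a variable of $I(N,M)\cup I(M,N)$.

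In both cases, $\mathsf{key}(N)\subseteq I(N,M)\subseteq\mathsf{cl}(N)$.

An *elimination step* replaces $q$ by $q_Y$, where $Y$ is either a hub or the set $\mathsf{key}(N)\cup\mathsf{key}(M)$ for a pair $\{N,M\}$. Each step removes at least one variable and preserves weak guardedness.

**Theorem 2 (Dichotomy Theorem).** *Let $q$ be a self-join-free Boolean conjunctive query with weakly guarded negation. Apply elimination steps, in any order, until none applies.*

1. *If no variable remains, then $\mathsf{CERTAINTY}(q)$ is in P.*
2. *If some variable remains, then $\mathsf{CERTAINTY}(q)$ is coNP-complete.*

Hubs and pairs can be found by inspecting the query, so the dichotomy is effective.

**Example 1.** In $q_1$, the set $\{x,y\}$ is a hub.

In both $q_2$ and $q_3$ we have $A(N)=\{y,u\}$, $A(M)=\{x,u\}$, $I(N,M)=\{x,u\}$, and $I(M,N)=\{x,y\}$. In $q_2$, the atom $T$ attacks nothing, so $\{N,M\}$ is a pair. After its elimination, $\{u\}$ is a hub.

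In $q_3$, the atom $T$ attacks $u$, so there is no pair. There is no hub either. By (H1), a hub attacked by one of $N,M$ would be attacked by both, and hence would contain $y\notin\mathsf{cl}(N)$.

**Example 2.** Let
$$q=\{T(\underline{x,y,u}),\ \neg N_1(\underline x,y,u),\ \neg N_2(\underline x,y,u),\ \neg M(\underline y,x)\}.$$
There is no pair. Only $\{x,y\}$ satisfies (H1), and it violates (H2). So $\mathsf{CERTAINTY}(q)$ is coNP-complete. If $M(\underline y,x)$ is replaced by $M(\underline y,x,u)$, then $\{x,y,u\}$ is a hub and the problem is in P.

The next four lemmas hold for all queries and are proved in Appendix A.

**Lemma 3.** *Let $W$ be closed, and let $D$ be a component of $\mathcal G-W$.*

- *(a) If $D$ meets $\mathsf{cl}(U)$, then $D$ meets $U$.*
- *(b) If $D$ meets an atom $F$, then $\mathsf{cl}(F)\subseteq D\cup W$.*

**Lemma 4.** *Let $L$ and $F$ be atoms.*

- *(a) If $A(L)$ meets $F$, then $\mathsf{cl}(F)\subseteq A(L)\cup L^+$.*
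- *(b) If $F\neq L$ is positive and $A(L)$ meets $F$, then $A(L)$ meets $\mathsf{key}(F)$.*
- *(c) Suppose that $A(L)$ meets $\mathsf{cl}(U)$ but misses $U$. Then $L$ is positive, every derivation of $\mathsf{cl}(U)$ from $U$ obtains all of $\mathsf{key}(L)$ before any variable of $A(L)$, and $A(L)\cap\mathsf{cl}(U)\subseteq\mathsf{cl}(\mathsf{key}(L))$.*
- *(d) If a connected set $D$ misses $L^+$, and some atom meets both $D$ and $A(L)$, then $D\subseteq A(L)$.*
- *(e) If $F\rightsquigarrow L$ but not $L\rightsquigarrow F$, then $A(L)\subseteq A(F)$.*

**Lemma 5.** *Every strong component of the attack graph is connected under $\rightleftarrows$.*

**Lemma 6 (frugal repairs).** *Let $Y\subseteq\mathsf{vars}(q)$. Suppose that every atom that attacks a variable of $Y$ has a consistent relation in $\mathbf{db}$. Then a single repair falsifies $\tau(q)$ for all valuations $\tau$ of $Y$ for which $\tau(q)$ is not certain in $\mathbf{db}$.*

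## 5 Intractability Result

A database *conforms* to $q$ if each of its facts is the image of an atom of $q$ under some valuation.

**Theorem 7.** *Let $q$ be a weakly guarded query that has at least one variable, no hub, and no pair. Then $\mathsf{CERTAINTY}(q)$ is coNP-hard, even on databases that conform to $q$.*

This implies the second item of Theorem 2. Indeed, in a repair of a database that conforms to $q_Y$, every embedding of $q$ maps the variables of $Y$ to the constants that replaced them. So $q$ and $q_Y$ hold in the same repairs.

Let $q$ be as in Theorem 7. It has a keyed atom, since otherwise $\mathsf{vars}(q)$ would be a hub. Fix a strong component $C$ of the attack graph that has no incoming edge, and put
$$X=\bigcup_{F\in C}\mathsf{key}(F).$$
No keyed atom outside $C$ attacks a variable of $X$. Since $X$ is not a hub, $|C|\ge2$.

### 5.1 Components with Two Negated Atoms

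Suppose that $C$ consists of two negated atoms $N,M$. As $C$ is not a pair, we may assume that some keyed atom $L\notin C$ attacks a variable of $I(N,M)\setminus X$. So $N$ is not tight for $M$, and $A(L)$ meets $\partial D$, where $D$ is as in Definition 2.

If $L^+$ missed $D$, then $D\subseteq A(L)$, and $L$ would attack $M$. Hence $L^+$ meets $D$, and so does $\mathsf{key}(L)$ by Lemma 3(a). In particular, $\mathsf{key}(L)\not\subseteq\mathsf{cl}(N)$. Since $A(L)$ meets $\partial D\subseteq\mathsf{cl}(N)$, Lemma 4(c) shows that $A(L)$ meets $N$. Then $\mathsf{key}(N)\subseteq L^+$ by Lemma 4(a), because $L$ does not attack $N$. The region $A(M)$ meets $\mathsf{key}(N)$, so it meets $\mathsf{key}(L)$ by Lemma 3(a).

The following table records which sets meet.

| | $\mathsf{key}(N)$ | $\mathsf{vars}(N)$ | $\mathsf{key}(M)$ | $\mathsf{vars}(M)$ | $\mathsf{key}(L)$ | $\mathsf{vars}(L)$ |
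|---|---|---|---|---|---|---|
| $B_1=A(M)$ | yes | yes | no | yes | yes | yes |
| $B_2=D$ | no | no | yes | yes | yes | yes |
| $B_3=A(L)$ | no | yes | no | possibly | no | yes |

The sets $B_1,B_2,B_3$ are connected. They touch pairwise because all three meet $L$.

We reduce from 3-colorability of a graph without isolated vertices. Consider all triples $t=(b,c,d)$, where $c=(e,i)$ consists of an edge and a color, $b$ is an endpoint of $e$, and $d$ is a color other than $i$. Let $\theta_t(v)$ be a constant that records $v$ and the $j$-th entry of $t$ for each $j$ with $v\in B_j$. Let $\mathbf{db}$ consist of all facts $\theta_t(F)$ with $F\in q^+\cup\{L,M,N\}$.

Every valuation that maps $q^+$ into $\mathbf{db}$ is some $\theta_t$. Indeed, adjacent variables occur together in a positive atom, so all variables of $B_j$ record the same $j$-th entry. Since $B_2$ touches $B_1$ and $B_3$, these entries satisfy $b\in e$ and $d\ne i$.

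All positive relations other than that of $L$ are consistent, by Lemmas 3(a) and 4(b). The remaining blocks act as follows.

- Each vertex $b$ has an $N$-block. It selects a color $d$ and excludes all triples $(b,\cdot,d)$.
- Each $(b,c)$ has an $L$-block of two facts. Whether $L$ is positive or negated, this block excludes exactly one of the two triples $(b,c,\cdot)$, and either can be chosen.
- Each $c$ has an $M$-block. It can exclude any prescribed triple $(b,c,d)$, but each of its facts excludes triples for only one endpoint $b$.

So both triples $(b,(e,i),\cdot)$ can be excluded without $M$ exactly when $b$ does not get color $i$. A falsifying repair therefore exists if and only if the vertices can be colored so that, for every $(e,i)$, at most one endpoint of $e$ has color $i$. This proves Theorem 7 in the present case.

### 5.2 Forks

From now on, $C$ contains a positive atom or at least three atoms. We will reduce from satisfiability. The following configuration lets one choice in a block affect two other blocks.

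If $L\in C$, the only *exit* of $L$ is $L$ itself. If $L\notin C$ is keyed, an exit of $L$ is an atom $E\in C$ such that $E\rightsquigarrow L$ and $A(L)$ meets $E$.

**Definition 3.** A *fork* $(F,G,H,D)$ consists of keyed atoms $F,G,H$ and a region $D$ such that

- **(F1)** $D\subseteq A(F)$, and $D$ misses $F$;
- **(F2)** $D$ meets $G$ and $H$, and if $G=H$, then $D$ meets $\mathsf{key}(G)$;
- **(F3)** $A(G)$ and $A(H)$ meet $F$; and
- **(F4)** either $F,G,H\in C$, or three distinct exits can be chosen, one for each of $F,G,H$.

**Lemma 8.** *If $q$ has no hub, and $C$ contains a positive atom or at least three atoms, then there is a fork.*

The proof is in Appendix B.

### 5.3 Networks

Let $\Omega=\bigcup_{F\in C}A(F)$. If $F\rightleftarrows G$, then $A(F)$ and $A(G)$ touch. So $\Omega$ is connected by Lemma 5.

A *network* is a finite graph, whose vertices are called *cells*, in which every edge is labeled by a nonempty connected subset of $\Omega$. We require that

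- **(N1)** the labels of any two edges with a common cell touch; and
- **(N2)** for some $\ell$, the labels on every path of $\ell$ edges cover $\Omega$, and every cycle has more than $2\ell|\Omega|$ edges.

For $v\in\Omega$ and a cell $s$, let $T_v(s)$ be the component of $s$ after all edges whose label contains $v$ are deleted. By (N2), this is a tree of diameter less than $\ell$. Let $\theta_s(v)$ be a constant that names the pair $(v,T_v(s))$. For $v\notin\Omega$, let $\theta_s(v)$ be a constant that depends only on $v$.

**Lemma 9.**

- *(a) Let $U$ meet $\Omega$. Then $\theta_s$ and $\theta_t$ agree on $U$ if and only if $s$ and $t$ are joined by a path whose labels all miss $U$.*
- *(b) Every valuation that maps $q^+$ into $\bigcup_s\theta_s(q^+)$ equals some $\theta_s$.*

**Proof.** (a) Such a path clearly gives agreement. Conversely, each $v\in U\cap\Omega$ gives a path from $s$ to $t$ of length less than $\ell$ whose labels omit $v$. There are no short cycles, so these paths coincide.

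(b) For $v\in\Omega$, the value of $v$ names a tree $T_v$. If $v,w\in\Omega$ are adjacent, they occur together in a positive atom, so $T_v$ and $T_w$ share a cell. Hence $T=\bigcup_{v\in\Omega}T_v$ is connected and has diameter less than $\ell|\Omega|$. By (N2), it is a tree.

Let $e$ be an edge of $T$. If $v$ belongs to the label of $e$, then $T_v$ lies on one side of $e$. Since the label is connected, this side is the same for all such $v$. Orient $e$ toward it.

No cell has two outgoing edges, because (N1) would then give equal or adjacent variables with disjoint trees. Hence all edges of $T$ point toward a single cell $s$. Suppose $s\notin T_v$. The first edge on the path from $T_v$ to $s$ has $v$ in its label, so it points away from $s$, a contradiction. Thus $T_v=T_v(s)$ for all $v\in\Omega$. Each variable outside $\Omega$ has only one possible value. ∎

### 5.4 The Reduction

Satisfiability is NP-complete for formulas whose clauses have two or three literals, and in which every variable occurs twice positively and once negatively (see [15]). To obtain this form from 3SAT, give every occurrence its own variable, link the copies by a cycle of implications, and flip signs where needed. We turn such a formula into a network.

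An *$F$-edge* is an edge marked with the atom $F$. Its label is $A(F)$, with one exception stated below. Each gadget is a tree with three cells called *terminals*, and each terminal is assigned a *starting atom* in $C$.

**Variable gadgets.** Fix a fork $(F,G,H,D)$ and exits as in (F4). Join two cells $s,t$ by an unmarked edge with label $D$. Attach three branches: an $F$-edge at $s$, a $G$-edge at $s$, and an $H$-edge at $t$. If the atom of a branch is not in $C$, extend that branch by an $E$-edge, where $E$ is its exit.

The terminals $f,g,h$ are the ends of the three branches. The last edge of each branch is marked with some $E\in C$. The starting atom of its terminal is any $E'$ with $E'\rightleftarrows E$.

**Clause gadgets.** A clause gadget is a path $s_1s_2s_3$ of three terminals, all with the same starting atom $Q$.

1. If $C$ contains a positive atom $P$, choose $Q\rightleftarrows P$ and make both edges $P$-edges.

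Otherwise Lemma 5 gives three distinct negated atoms $N\rightleftarrows Q\rightleftarrows M$ in $C$.

2. If neither of $N,M$ attacks the other, mark both edges with both $N$ and $M$, and label them $A(N)\cup A(M)$. This set is connected because both parts meet $Q$.
3. If, say, $M\rightsquigarrow N$, make $s_1s_2$ an $N$-edge and $s_2s_3$ an $M$-edge.

**Wires.** For each occurrence of a variable in a clause, join a terminal of the variable gadget to an unused terminal of the clause gadget by a new path, called a *wire*. Use $f$ for the negative occurrence and $g,h$ for the positive ones. A clause of two literals leaves one terminal without a wire.

The marks along a wire form a walk in $(C,\rightleftarrows)$ from the starting atom of one terminal to that of the other. Fix a closed walk that visits all of $C$. Each wire consists of at most $|C|$ initial edges, then $\rho$ rounds of this closed walk, then at most $|C|$ final edges.

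There is a number $\ell$, depending only on $q$, such that every path of $\ell$ edges contains a full round. Every cycle contains a whole wire. So (N2) holds if $\rho>2\ell|\Omega|$. Condition (N1) follows from (F1)–(F3), the definition of exits, and the mutual attacks used above. All labels lie in $\Omega$; for atoms outside $C$ this follows from Lemma 4(e).

**The database.** Let $\mathbf{db}$ contain $\theta_s(q^+)$ for every cell $s$. For every negated atom $L$ and every $L$-edge $st$, add $\theta_s(L)$ and $\theta_t(L)$. This database conforms to $q$ and can be built in polynomial time.

A repair *kills* a cell $s$ if $\theta_s$ is not an embedding in it. By Lemma 9(b), a repair falsifies $q$ exactly when it kills every cell.

Lemma 9(a) determines the blocks. If $L$ marks an edge, then $\mathsf{key}(L)$ meets $\Omega$, and the two ends of that edge give distinct key-equal $L$-facts. If $L$ is positive, then a label that meets $L$ but misses $\mathsf{key}(L)$ occurs only on $L$-edges, by Lemmas 3(a) and 4(b). A positive atom whose key misses $\Omega$ misses $\Omega$ altogether and has a single fact. Consequently, every block that can kill a cell consists of the facts at the ends of one or more edges with the same mark.

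Suppose that the two facts of an $L$-edge form a block by themselves. Whether $L$ is positive or negated, a repair then *directs* the edge to one of its two ends. The block kills exactly the cells joined to that end by a path whose labels miss $L$.

**Behavior of wires.** For an $L$-edge in a wire, all adjacent labels meet $\mathsf{key}(L)$. So the edge has its own block and kills exactly one of its ends. A wire has one more edge than it has inner cells. Its blocks can therefore kill all inner cells and either terminal, but not all inner cells and both terminals.

**Behavior of clause gadgets.** The atom $Q$ attacks all marks of the gadget, so the gadget's blocks involve no outside cell. They can kill any two terminals, but not all three:

1. In the first case, there is one block of three positive facts, and selecting one kills the other two cells.
2. In the second case, there are two blocks, each of which kills any one cell.
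3. In the third case, the $N$-block kills exactly one of $s_1,s_2$. The $M$-block kills either $s_3$ alone, or $s_2$ and possibly $s_1$.

**Behavior of variable gadgets.** A mark is repeated within the gadget only if $G=H$, and then $D$ meets $\mathsf{key}(G)$. So every marked edge has its own block.

By (F1) and (F3), directing the $F$-edge to $s$ kills exactly $s$ and $t$. In every other case, a directed edge kills only the cell it points to. At $s$ and $t$ this follows from (F2) and $D\subseteq A(F)$. At the other cells it follows from the choice of exits and starting atoms.

Suppose that all nonterminal cells of the gadget are killed. The gadget can then kill a terminal only if the whole branch of that terminal is directed outward. To kill $s$ and $t$, either the $F$-edge or both the $G$-edge and the $H$-edge must be directed inward. So the gadget can kill $f$, or it can kill both $g$ and $h$, but it cannot kill $f$ together with $g$ or $h$.

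**Correctness.** Given a satisfying assignment, let each true variable kill $g,h$ and each false variable kill $f$. Let the wires of true literals kill their clause terminals, and the other wires their variable terminals. At most two terminals remain in each clause gadget, and the gadget kills them.

Conversely, suppose that a repair kills all cells. Make a variable false exactly when its gadget kills $f$. In every clause gadget, some terminal is killed by its wire. The other terminal of that wire must be killed by its variable gadget, so the corresponding literal is true.

This completes the proof of Theorem 7. ∎

## 6 Polynomial Tractability

The first item of Theorem 2 is a special case of the following result.

**Theorem 10.** *Let $q$ be a query, not necessarily weakly guarded. If some sequence of elimination steps removes all variables of $q$, then $\mathsf{CERTAINTY}(q)$ is in P.*

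**Road map.** The proof is by induction on the number of steps. Section 6.1 sets up the induction. Section 6.2 treats a first step that eliminates a hub, and Section 6.3 a first step that eliminates a pair.

### 6.1 Simplifications

We may assume that $q$ contains a positive atom $U_v(\underline v)$ for every variable $v$. Adding such atoms does not change hubs or pairs, and their relations can be filled with all constants of the input.

An unkeyed atom refers to at most one block. We try all ways of keeping one fact from each such block, and discard the other facts of these relations. The query is certain exactly when it is certain in each of the resulting, polynomially many, databases. This settles queries without variables. In the induction step, it lets us assume that *the relations of unkeyed atoms are consistent*.

Suppose that the first step eliminates $Y$, so that $\mathsf{CERTAINTY}(q_Y)$ is in P by induction. Then the following test is available.

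> **(B)** Given a database and a valuation $\tau$ of a superset of $Y$, one can decide in polynomial time whether $\tau(q)$ is certain.

For each assigned variable $v\notin Y$, delete all $U_v$-facts other than $U_v(\tau(v))$. In each column occupied by a variable $y\in Y$, interchange $\tau(y)$ with the constant that replaces $y$ in $q_Y$. Since $q$ is self-join-free, this gives an equivalent instance of $\mathsf{CERTAINTY}(q_Y)$.

### 6.2 Eliminating a Hub

Let $Y$ be a hub, and let $S=S^+\cup S^-$ be the set of Definition 1, divided into positive and negated atoms. Add the variables of $S^+$ to $Y$. This changes neither $\mathsf{cl}(Y)$ nor, by Lemma 4(b), the set $S$. So $Y$ remains a hub, and (B) still applies.

Let $\mathbf{db}_0$ consist of the facts whose relation name does not occur in $S$. A *choice* is a repair of the relations of $S^+$.

A *token* is a valuation $\tau$ of $Y$ such that $\tau(S^+)\subseteq\mathbf{db}$ and $\tau(q)$ is certain in $\mathbf{db}_0\cup\tau(S^+)$. It is *present* under a choice $\mathbf p$ if $\tau(S^+)\subseteq\mathbf p$. In that case, $\tau$ extends to an embedding of $q$ in $\mathbf r_0\cup\mathbf p$ for every repair $\mathbf r_0$ of $\mathbf{db}_0$.

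A block $\mathbf b$ of a relation of $S^-$ *serves* a token $\tau$ if $\tau(q)$ is not certain in $\mathbf{db}_0\cup\tau(S^+)\cup\mathbf b$. By (B), the tokens and the blocks serving them can be computed in polynomial time.

**Lemma 11.** *There is a falsifying repair if and only if, for some choice, the present tokens can be assigned pairwise distinct blocks that serve them.*

**Proof.** Suppose that such a choice and assignment exist. In each assigned block, keep the fact used by a repair which witnesses that the block serves its token. Keep an arbitrary fact in every other block of $S^-$. Together with the choice, this makes all relations of $S$ consistent.

Adding facts to a negated relation creates no embedding. Hence no query $\tau(q)$, with $\tau$ a valuation of $Y$, is certain in the resulting database. Lemma 6 gives a falsifying repair.

Conversely, let $\mathbf r$ be a falsifying repair. Let $\mathbf p$ be its choice, and let $\mathbf r_0=\mathbf r\cap\mathbf{db}_0$. For a present token $\tau$, let $\Theta$ be the nonempty set of embeddings of $q$ in $\mathbf r_0\cup\mathbf p$ that extend $\tau$. By (A), they agree on $\mathsf{cl}(Y)$. Every atom meets at most one component of $\mathcal G-\mathsf{cl}(Y)$, so members of $\Theta$ can be combined componentwise.

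Suppose that for every $N\in S^-$, some $\theta_N\in\Theta$ has $\theta_N(N)\notin\mathbf r$. By (H2), these valuations combine into an embedding of $q$ in $\mathbf r$, a contradiction. So some $N\in S^-$ has $\theta(N)\in\mathbf r$ for all $\theta\in\Theta$. Since $\mathsf{key}(N)\subseteq Y$, these facts are all the same, and the block of this fact serves $\tau$.

If two tokens receive the same block, their embeddings map $N$ to the same fact. By (A), they agree on $\mathsf{cl}(N)\supseteq Y$. So the two tokens are equal. ∎

There can be exponentially many choices, but the minimal sets of present tokens have a simple form. Call distinct tokens $\tau,\sigma$ *neighbors* if $\tau(F)$ and $\sigma(F)$ are key-equal for some $F\in S^+$. The connected components under this relation are called *groups*. Different groups use disjoint sets of $S^+$-blocks.

**Lemma 12.** *Two neighbors are never present under the same choice. For every token $\tau$, there is a choice under which $\tau$ is the only present token of its group.*

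**Proof.** Two present neighbors extend to embeddings in one consistent database. These agree on $\mathsf{key}(F)$ for some $F\in S^+$, and hence on $\mathsf{cl}(F)\supseteq Y$. This is impossible for distinct tokens.

To *install* a token $\sigma$ in a choice, select the facts $\sigma(S^+)$ in their blocks and leave the other blocks unchanged. Afterwards $\sigma$ is present and its neighbors are absent. No other token changes its status.

Start from any choice. Install all tokens of the group of $\tau$ in order of decreasing distance from $\tau$, ending with $\tau$. Every $\sigma\ne\tau$ has a neighbor that is installed after it. From that moment on, $\sigma$ stays absent. ∎

A group is *unavoidable* if it has a present token under every choice.

**Lemma 13.** *One can decide in polynomial time whether a group is unavoidable.*

**Proof.** Let $q^*$ be the negation-free query that consists of

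- the atoms of $S^+$;
- two copies, with fresh relation names, of each atom of $q^+\setminus S^+$; and
- a new atom $E$ on the variables $Y$, all in key positions.

Take the facts for $S^+$ from $\mathbf{db}$. Fill both copies of every other relation from one arbitrary repair of $\mathbf{db}_0$. Let the $E$-relation list the tokens of the group.

The repairs of this database correspond to choices. Such a repair satisfies $q^*$ exactly when a token of the group is present. So the group is unavoidable if and only if $q^*$ is certain.

In $q^*$, neither $E$ nor a duplicated atom attacks anything. Thus every attack cycle lies within $S^+$. For $F,G\in S^+$, condition (H1) gives $\mathsf{key}(G)\subseteq Y\subseteq\mathsf{cl}(\mathsf{key}(F))$, and closures are the same in $q$ and $q^*$. Theorem 1 applies. ∎

Form a bipartite graph with the unavoidable groups on one side and the blocks of $S^-$ on the other. Join a group to every block that serves one of its tokens.

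If there is a falsifying repair, then Lemma 11 yields a matching that covers all unavoidable groups. Conversely, suppose that such a matching exists. In each unavoidable group, use Lemma 12 to leave just one present token, served by the matched block. In every other group, leave no present token. These choices concern disjoint blocks and can be combined, so Lemma 11 gives a falsifying repair.

Hence $\mathsf{CERTAINTY}(q)$ is decided by computing a maximum matching.

### 6.3 Eliminating a Pair

Let $\{N,M\}$ be a pair. Put
$$X=\mathsf{key}(N)\cup\mathsf{key}(M),\qquad I_N=I(N,M),\qquad I_M=I(M,N),\qquad I=I_N\cup I_M.$$
Test (B) is available for valuations of $X$ and of $I\supseteq X$. If exactly one of the two atoms is tight for the other, we name it $N$.

**Pruning.** If $\tau(q)$ is certain for some valuation $\tau$ of $X$, then $q$ is certain. Otherwise, call an $M$-fact *bad* if, for some such $\tau$, every repair that contains this fact satisfies $\tau(q)$. Bad facts can be found by (B), and they occur in no falsifying repair. If a block has only bad facts, then $q$ is certain. Otherwise delete all bad facts.

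Each $\tau(q)$ depends on at most one $M$-block. So the pruned database, which we again call $\mathbf{db}$, has the following property.

> **(C)** For every repair $\mathbf m$ of the $M$-relation and every valuation $\tau$ of $X$, some repair that includes $\mathbf m$ falsifies $\tau(q)$.

**The formula.** For $F\in\{N,M\}$ and each valuation $i$ of $I_F$, introduce a Boolean variable $[F,i]$. It expresses that the $F$-block determined by $i$ is reserved for embeddings that extend $i$. For $J\subseteq\{N,M\}$, let $\mathbf{db}^{-J}$ be $\mathbf{db}$ with the relations of $J$ emptied. The formula $\Phi$ has two kinds of clauses.

1. It contains $\neg[F,i]\vee\neg[F,i']$ whenever $i\ne i'$ agree on $\mathsf{key}(F)$.
2. It contains $\bigvee_{F\in J}[F,\nu|_{I_F}]$ whenever $\nu$ is a valuation of $I$ and $\nu(q)$ is certain in $\mathbf{db}^{-J}$. For $J=\emptyset$, this is the empty clause.

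The formula can be computed by (B). Its clauses have at most two literals, so its satisfiability can be tested in polynomial time [2]. The next lemma therefore completes the proof of Theorem 10.

**Lemma 14.** *The formula $\Phi$ is satisfiable if and only if some repair falsifies $q$.*

**Proof.** Let $\mathbf r$ be a falsifying repair. Set $[F,i]$ to true if some valuation $\theta$ extending $i$ has $\theta(q^+)\subseteq\mathbf r$ and $\theta(F)\in\mathbf r$. Two such valuations that agree on $\mathsf{key}(F)$ map $F$ to the same fact. By (A), they agree on $\mathsf{cl}(F)\supseteq I_F$. So the clauses of the first kind hold.

Suppose that $[F,\nu|_{I_F}]$ is false for all $F\in J$. Then emptying the relations of $J$ in $\mathbf r$ creates no embedding that extends $\nu$. So $\nu(q)$ is not certain in $\mathbf{db}^{-J}$, and the corresponding clause is absent. Thus $\Phi$ is satisfied.

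For the converse, fix a satisfying assignment. We enlarge the keys of $N$ and $M$ so that Lemma 6 becomes applicable. Let $\mathcal R=\{N,M\}$ if both atoms are tight or neither is. Let $\mathcal R=\{M\}$ if only $N$ is tight.

Obtain $\hat q$ from $q$ by deleting $N,M$ and adding, for each $F\in\mathcal R$, a negated atom $\hat F$ with key $I_F$ and variables $I_F\cup\mathsf{vars}(F)$. The database $\widehat{\mathbf{db}}$ contains $\theta(\hat F)$ whenever $\theta(F)\in\mathbf{db}$ and $[F,\theta|_{I_F}]$ is true. Its other relations are those of $\mathbf{db}$. By the clauses of the first kind, the map $\pi:\theta(\hat F)\mapsto\theta(F)$ is injective and sends distinct blocks into distinct blocks.

*Claim 1. No keyed atom of $\hat q$ attacks a variable of $I$.*

We associate sets $B,W$ with each keyed atom of $\hat q$, computed in the graph $\mathcal G$ of $q$. For an unchanged atom $L$, take $B=A(L)$ and $W=L^+$. For $\hat F$, take $W=\mathsf{cl}(I_F)$, and let $B$ be the component of $\mathcal G-W$ that meets $F$, or $\emptyset$ if there is none.

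In each case $B$ misses $I$. For unchanged atoms, this is the definition of a pair. For $\hat F$, it is clear if both atoms are tight, since then $I=I_F$. Otherwise $F$ is not tight for the other atom $F'$. Let $D$ be the component from Definition 2. Since $\partial D\subseteq W\subseteq\mathsf{cl}(F)$, the set $D$ is a component of $\mathcal G-W$. It misses $F$, so it is disjoint from $B$. It meets $F'$, so Lemma 3(b) gives $I_{F'}\subseteq D\cup W$. Also $I_F\subseteq W$. Hence $B$ misses $I$.

Now suppose that one of the sets $B$ meets a new atom $\hat G$. Then it meets $G$, because it misses $I$. By Lemma 3(b) or 4(a), we get $\mathsf{vars}(\hat G)\subseteq\mathsf{cl}(G)\subseteq B\cup W$. So in the variable graph of $\hat q$, every edge leaving $B$ still ends in $W$. Each atom therefore attacks only variables of its set $B$. This proves Claim 1.

*Claim 2. Let $\nu$ be a valuation of $I$. If $\mathcal R=\{M\}$, assume that $[N,\nu|_{I_N}]$ is false. Then $\nu(\hat q)$ is not certain in $\widehat{\mathbf{db}}$.*

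Let $J$ consist of those $F\in\{N,M\}$ for which $[F,\nu|_{I_F}]$ is false. Since $\Phi$ is satisfied, some repair $\mathbf s$ of $\mathbf{db}^{-J}$ falsifies $\nu(q)$. Replace its $N$-facts and $M$-facts by their preimages under $\pi$, dropping those without a preimage. Extend the result to a repair $\hat{\mathbf s}$ of $\widehat{\mathbf{db}}$.

If $\theta$ extends $\nu$ and $\theta(F)\in\mathbf s$ for some $F\in\{N,M\}$, then $F\notin J$. Hence $F\in\mathcal R$ and $\theta(\hat F)\in\hat{\mathbf s}$. So $\hat{\mathbf s}$ falsifies $\nu(\hat q)$, which proves Claim 2.

By Claim 1 and Lemma 6, one repair of $\widehat{\mathbf{db}}$ falsifies all the queries $\nu(\hat q)$ of Claim 2. Apply $\pi$ to its $\hat F$-facts, and extend the result to a repair $\mathbf r$ of $\mathbf{db}$. Then $\mathbf r$ falsifies all the corresponding queries $\nu(q)$. If $\mathcal R=\{N,M\}$, we are done.

Suppose that $\mathcal R=\{M\}$. Then $I_N=X$. Whenever $[N,\tau]$ is false, $\mathbf r$ falsifies $\tau(q)$ regardless of its $N$-facts. Fix the $M$-facts of $\mathbf r$. For each $\tau$ with $[N,\tau]$ true, property (C) gives a repair with these $M$-facts that falsifies $\tau(q)$. Fix that repair's fact in the $N$-block determined by $\tau$, if there is such a block. By the clauses of the first kind, no block is fixed twice. Fix the other $N$-blocks arbitrarily.

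The relations of $N$ and $M$ are now consistent, and no $\tau(q)$ is certain. Lemma 6, applied to $X$, gives a falsifying repair. ∎

## 7 Conclusion

For self-join-free conjunctive queries with weakly guarded negation, certain query answering under primary keys is in P or coNP-complete, and two elimination rules decide which case holds. Beyond the negation-free algorithm, bipartite matching and 2-satisfiability suffice for the whole tractable side.

We have not classified queries whose negation is not weakly guarded. The algorithms of Section 6 remain valid for them. The reductions of Section 5, however, use positive atoms to rule out unintended embeddings, and these atoms may be missing. Whether a dichotomy holds without weak guardedness remains open.

## A Proofs for Section 4

### A.1 Proofs of Lemmas 3 and 4

Let $W$ be closed under the dependency of a positive atom $P$. If $\mathsf{key}(P)\subseteq W$, then $\mathsf{vars}(P)\subseteq W$. Otherwise the clique $\mathsf{vars}(P)\setminus W$ lies in a single component of $\mathcal G-W$, and $\mathsf{key}(P)$ meets this component. So the union of $W$ with any family of components is also closed under the dependency of $P$.

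For Lemma 3, this shows that both $\mathsf{vars}(q)\setminus D$ and $D\cup W$ are closed. The first fact gives (a). The second gives (b), since an atom that meets $D$ has all its variables in $D\cup W$. ∎

For Lemma 4, apply the same observation to $W=L^+$ and the positive atoms other than $L$.

(a) The set $A(L)\cup L^+$ also contains $\mathsf{vars}(L)$, so it is closed. It contains the variables of every atom that meets $A(L)$.

(b) The complement of $A(L)$ is closed under the dependency of $F$.

(c) By (b), a derivation can first enter $A(L)$ only through the dependency of $L$. This gives the first two assertions. For the third, it suffices to show that
$$W'=(\mathsf{vars}(q)\setminus A(L))\cup\mathsf{cl}(\mathsf{key}(L))$$
is closed. Let $P$ be positive with $\mathsf{key}(P)\subseteq W'$. If $P$ misses $A(L)$, then $\mathsf{vars}(P)\subseteq W'$. Otherwise (a) gives $\mathsf{key}(P)\subseteq(A(L)\cup L^+)\cap W'\subseteq\mathsf{cl}(\mathsf{key}(L))$, and again $\mathsf{vars}(P)\subseteq W'$.

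(d) The set $D\cup A(L)$ is connected in $\mathcal G-L^+$, of which $A(L)$ is a component.

(e) The set $\mathsf{key}(F)$ misses $A(L)$. Since $\mathsf{key}(L)\not\subseteq F^+$, the derivation of $F^+$ does not use a dependency of $L$. So $F^+$ misses $A(L)$ by (b). If $A(L)\neq\emptyset$, then $L$ meets both $A(L)$ and $A(F)$, and (d) applies. ∎

### A.2 Proof of Lemma 5

Call the connected components under $\rightleftarrows$ *classes*. Suppose that $G$ attacks an atom $H$ of another class. Then $A(H)\subseteq A(G)$ by Lemma 4(e), so $G$ attacks every $H'$ with $H'\rightleftarrows H$. By repetition, $G$ attacks the whole class of $H$.

Suppose that a strong component contains two classes. Take a shortest closed directed walk that does not stay in one class. It contains steps $F\rightsquigarrow G\rightsquigarrow H$ with $F,G$ in different classes. As $G$ does not attack $F$, we have $H\ne F$, and Lemma 4(e) gives $F\rightsquigarrow H$.

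Skipping $G$ yields a shorter closed walk, which must stay in one class. So $H$ is in the class of $F$. By the first paragraph, $G$ attacks $F$, a contradiction. ∎

### A.3 Proof of Lemma 6

For a repair $\mathbf r$, let $\Lambda(\mathbf r)$ be the set of restrictions to $Y$ of the embeddings of $q$ in $\mathbf r$. Let $\Lambda$ be inclusion-minimal among these sets. It suffices to show that $\Lambda\subseteq\Lambda(\mathbf s)$ for every repair $\mathbf s$.

Given $\mathbf s$, choose $\mathbf r$ with $\Lambda(\mathbf r)=\Lambda$ so that $|\mathbf r\cap\mathbf s|$ is as large as possible. Suppose that some embedding $\theta$ in $\mathbf r$ is not an embedding in $\mathbf s$. Then, for some atom $F$, the two repairs differ in the block of $\theta(F)$. The relation of $F$ is thus inconsistent, so $A(F)$ misses $Y$. Obtain $\mathbf r'$ from $\mathbf r$ by adopting the fact of $\mathbf s$ in this block.

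Let $\zeta$ be an embedding in $\mathbf r'$ but not in $\mathbf r$. Then $\zeta(F)$ is one of the two exchanged facts, so $\zeta$ and $\theta$ agree on $\mathsf{key}(F)$. Both map $q^+\setminus\{F\}$ into $\mathbf r$, so they agree on $F^+$ by (A).

Let $\kappa$ equal $\theta$ on $A(F)$ and $\zeta$ elsewhere. On $F$, and on every atom that meets $A(F)$, it agrees with $\theta$. On every other atom it agrees with $\zeta$, and the relation of that atom has not changed. So $\kappa$ is an embedding in $\mathbf r$, and $\kappa|_Y=\zeta|_Y$.

Hence $\Lambda(\mathbf r')\subseteq\Lambda$, with equality by minimality. This contradicts the choice of $\mathbf r$. So every embedding in $\mathbf r$ is an embedding in $\mathbf s$, and $\Lambda\subseteq\Lambda(\mathbf s)$. ∎

## B Proof of Lemma 8

Assume that there is no fork. We show that $q$ has a hub.

**Step 1: $X\subseteq\mathsf{cl}(F)$ for every $F\in C$.**

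Otherwise, by Lemma 5, there is a path $F=F_0\rightleftarrows\dots\rightleftarrows F_k=G$ in $C$ with $\mathsf{key}(G)\not\subseteq\mathsf{cl}(F)$. Choose a shortest such path over all $F,G$. Let $D$ be the component of $\mathcal G-\mathsf{cl}(F)$ that meets $\mathsf{key}(G)$.

By minimality and Lemma 4(a), we have $\mathsf{key}(G)\subseteq\mathsf{cl}(F_1)\subseteq A(F)\cup F^+$. So $D$ meets $A(F)$, and hence $D\subseteq A(F)$. Also by minimality, $\mathsf{key}(F_{k-1})\subseteq\mathsf{cl}(F)$, so $A(G)$ meets $\mathsf{cl}(F)$. Since $\mathsf{key}(G)\not\subseteq\mathsf{cl}(F)$, Lemma 4(c) shows that $A(G)$ meets $F$. Thus $(F,G,G,D)$ is a fork, a contradiction.

Every atom of $C$ attacks a variable of $X$. So Lemma 3(a) gives the following fact.

> **(D)** If $G\in C$ is negated and $X\subseteq\mathsf{cl}(U)$, then $A(G)$ meets $U$. In particular, $A(G)$ meets every atom of $C$.

**Step 2: If $W\supseteq X$ is closed, then a component $D$ of $\mathcal G-W$ that meets two atoms of $C$ meets all of them.**

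Otherwise, Lemma 5 gives $F\rightleftarrows G$ in $C$ such that $D$ misses $F$ and meets $G$. Let $H\neq G$ be another atom of $C$ that meets $D$. Both $G$ and $H$ are negated, because their keys lie in the closed set $W$. Since $F^+\subseteq W$, Lemma 4(d) gives $D\subseteq A(F)$. By (D), the tuple $(F,G,H,D)$ is a fork, a contradiction.

If $C$ contains a positive atom, then every component of $\mathcal G-\mathsf{cl}(X)$ misses this atom. Steps 1 and 2 then show that $X$ is a hub. So assume from now on that $C$ consists of at least three atoms, all negated. Put
$$Z=\bigcap_{F\in C}\mathsf{cl}(F).$$
This set is closed and contains $X$.

**Step 3: For distinct $G,H\in C$, we have $\mathsf{cl}(G)\cap\mathsf{cl}(H)=Z$, and no component of $\mathcal G-Z$ meets both $G$ and $H$.**

By Step 2 and Lemma 3(a), for distinct $F,G,H\in C$, no component of $\mathcal G-\mathsf{cl}(F)$ meets both $\mathsf{cl}(G)$ and $\mathsf{cl}(H)$. This gives the first assertion. So the sets $\mathsf{cl}(F)\setminus Z$, for $F\in C$, are pairwise disjoint.

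If the second assertion fails, take a shortest path in $\mathcal G-Z$ that joins two of these sets. It avoids $\mathsf{cl}(F)$ for every third atom $F\in C$. This contradicts the preceding paragraph.

**Step 4: Let $L\notin C$ be keyed. If $A(L)$ meets $Z$ and misses at most one atom of $C$, then $\mathsf{key}(L)\subseteq Z\subseteq\mathsf{cl}(L)$.**

By Lemma 4(a), we have $Z\subseteq A(L)\cup L^+$. Since $A(L)$ misses $X$, it follows that $X\subseteq L^+$. By (D), every atom of $C$ attacks $L$. So every atom of $C$ that meets $A(L)$ is an exit of $L$.

Suppose that $Z\not\subseteq\mathsf{cl}(L)$. If $A(L)$ missed an atom of $C$, then Lemma 4(c) would give $A(L)\cap Z\subseteq\mathsf{cl}(L)$, and hence $Z\subseteq\mathsf{cl}(L)$. So all atoms of $C$ are exits of $L$. Let $D$ be a component of $\mathcal G-\mathsf{cl}(L)$ that meets $Z$. Then $D\subseteq A(L)$, and $D$ meets every atom of $C$ by Lemma 3(a). For distinct $G,H\in C$, the tuple $(L,G,H,D)$ is a fork, with a third atom of $C$ as the exit of $L$. This is a contradiction.

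Suppose next that $\mathsf{key}(L)\not\subseteq Z$. Let $D$ be the component of $\mathcal G-Z$ that meets $\mathsf{key}(L)$. By Step 3, some $F\in C$ misses $D$. Since $F\rightsquigarrow L$ and $F^+\subseteq Z$, Lemma 4(d) gives $D\subseteq A(F)$. There are two cases, both contradictory.

- If $A(L)$ meets all atoms of $C$, then $(F,L,L,D)$ is a fork. Its exits are $F$ and two other atoms of $C$.
- If $A(L)$ misses $H\in C$, then $\mathsf{key}(L)\subseteq\mathsf{cl}(H)$ by Lemma 4(c). So $D$ meets $H$ by Lemma 3(a), and in particular $H\neq F$. Then $(F,L,H,D)$ is a fork, with a third atom of $C$ as the exit of $L$.

**Step 5: Construction of the hub.**

Let $S$ be the set of keyed atoms $F$ that attack a variable of $Z$ and satisfy $\mathsf{key}(F)\subseteq Z\subseteq\mathsf{cl}(F)$. Then $C\subseteq S$.

Consider a keyed atom $L\notin S$ that attacks a variable of $Z$. By Step 4, the set $A(L)$ misses two atoms of $C$. Lemma 4(c) and Step 3 give
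$$\mathsf{key}(L)\subseteq Z\qquad\text{and}\qquad A(L)\cap Z\subseteq\mathsf{cl}(\mathsf{key}(L)).\tag{1}$$
Moreover, $A(L)$ misses every atom of $S$. Otherwise Lemma 4(a) and (1) would give $Z\subseteq\mathsf{cl}(L)$, and so $L\in S$.

Let $Y$ consist of the variables of $Z$ that are attacked by no keyed atom outside $S$. We have just seen that $Y$ contains the keys of all atoms of $S$. So $Y$ is nonempty and satisfies (H1).

We claim that $\mathsf{cl}(Y)=Z$. Fix $F\in C$ and a derivation of $\mathsf{cl}(F)$ from $\mathsf{vars}(F)$. We show $z\in\mathsf{cl}(Y)$ for all $z\in Z$, by induction along this derivation. If $z\notin Y$, then $z\in A(L)$ for some keyed $L\notin S$. By Lemma 4(c), all of $\mathsf{key}(L)$ is obtained before $z$. By (1) and the induction hypothesis, $z\in\mathsf{cl}(\mathsf{key}(L))\subseteq\mathsf{cl}(Y)$.

It remains to check (H2). Suppose that a component $D$ of $\mathcal G-Z$ meets distinct negated atoms $G,H\in S$. The regions $A(G)$ and $A(H)$ meet $Z$, so they meet every atom of $C$ by Lemma 3(a). As in Step 4, if $G$ or $H$ lies outside $C$, then every atom of $C$ is an exit for it.

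By Step 3, some $F\in C$ misses $D$. By (D), the set $A(F)$ meets $G$, so $D\subseteq A(F)$ by Lemma 4(d). Since $|C|\ge3$, distinct exits can be chosen for $F,G,H$. Thus $(F,G,H,D)$ is a fork, a contradiction.

Hence $Y$ is a hub. ∎
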